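# Quadratic Programming over Linearly Ordered Fields: A Tight Bound for Sign Tests of Polynomial Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Plutenko recently gave a super-exponential algorithm that solves quadratic programs over any linearly ordered field by field operations and comparisons. We determine how many comparisons are needed when each one tests the sign of a polynomial in the data. Consider programs with $n$ variables and $m\ge n$ constraints, and allow tests whose degree is at most a sufficiently high fixed power of $m$. For all sufficiently large $n$, the answer is $\Theta(mn^2\log(2m/n))$ over every ordered field. The lower bound already holds for deciding boundedness, and it also bounds the running time of every Blum–Shub–Smale machine. The upper bound counts tests only, not the arithmetic needed to evaluate them. It follows from a general theorem: the signs of $N$ rational polynomials of degree $d$ in $k$ variables can be determined by $O(k\log(2Nkd))$ tests whose degree is polynomial in $k$ and $d$ and independent of $N$.

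## 1. Introduction

The existence theory of quadratic programming (QP) goes back to Frank and Wolfe [11] and Eaves [9]. A real quadratic function that is bounded below on a non-empty polyhedron attains its minimum there. Plutenko [20] gave an algebraic proof valid over every linearly ordered field. He also gave an exact algorithm in the Blum–Shub–Smale (BSS) model [5], which branches over orthants and facets and takes super-exponential time. We ask how much of this branching is necessary.

The complexity of QP in real number models was studied by Meer [17]. Unconditional lower bounds in such models usually come from counting connected components, as in the work of Dobkin and Lipton [8] and Ben-Or [4]. Their $\Omega(n^2)$ bound for the knapsack problem carries over to QP, but it does not exceed the size $mn$ of the input.

Upper bounds on branching come from *point location*, the task of finding the signs of $N$ fixed polynomials at an unknown point of $\mathbb R^k$. For linear polynomials, Meyer auf der Heide [19] and Meiser [18] showed that few linear tests suffice. Kane, Lovett and Moran [15] brought Forster's isotropic scaling to this problem. With it, Hopkins, Kane, Lovett and Mahajan [14] came close to depth $k\log N$ using randomized trees.

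QP requires exponentially many polynomials of growing degree. Linearizing them makes the dimension exponential, while methods based on polynomial partitioning [1] treat the dimension as a constant. Grigoriev [13] achieved depth $O(k\log(2Nd))$ for polynomials of any degree $d$; see also Koiran and Perifel [16]. His tests, however, are products of up to $N$ of the polynomials. For QP their degree is exponential, and too large for component counting to give a matching lower bound.

**Our Contribution.** First, we prove that deciding boundedness requires $\Omega(mn^2\log(2m/n))$ steps over every ordered field, for $m\ge n$ and $n$ large (Theorem 3.2). This holds for BSS machines, and for decision trees of degree up to $(2m/n)^{c_0n}$, where $c_0>0$ is a small constant.

Second, we construct a decision tree of matching depth and degree $(2m)^{O(1)}$ (Theorem 6.1). It has rational coefficients, works over all ordered fields at once, and returns a minimizer or a ray of unboundedness for every feasible instance. The main step is to reach depth $O(k\log(2Nkd))$ for point location with a degree that does not depend on $N$ (Theorem 5.1).

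Finally, we observe that for cubic objectives no tree with rational coefficients and polynomial degree exists, whatever its depth (Proposition 7.1).

## 2. Preliminaries

Logarithms are to base 2, and $\operatorname{avg}$ denotes the average over a finite index set. All implied constants are absolute. For $x\ge2$, we write $\operatorname{poly}(x)$ for a quantity bounded by $x^{O(1)}$.

### 2.1 Linearly Ordered Fields

Let $\mathbb F$ be a linearly ordered field and $\mathcal R$ its real closure. By Tarski's theorem [21], a universal sentence with rational coefficients that holds in $\mathbb R$ holds in $\mathcal R$, and hence in $\mathbb F$. We call this *transfer*.

If $a\in\mathbb F$ lies between two integers, its *standard part* is the real number $\operatorname{st}a=\sup\{r\in\mathbb Q:r\le a\}$. On such elements, $\operatorname{st}$ is a ring homomorphism that preserves weak inequalities.

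### 2.2 Decision Trees and the BSS Model

An instance of $\mathrm{QP}(m,n)$ asks to minimize $f(x)=x^TQx+c^Tx$ on $P=\{x\in\mathbb F^n:Ax\le b\}$, where $Q$ is symmetric and $A$ has $m$ rows. Its *data* are the entries of $A,b,Q,c$.

A *decision tree* is a finite ternary tree. Each inner node carries a polynomial in the data, called its *test*, and branches on the sign of that polynomial. The *depth* is the largest number of tests on a path, and the *degree* is the largest degree of a test. The tree is *rational* if all its coefficients are rational.

A tree *solves* $\mathrm{QP}(m,n)$ if each leaf gives the correct status (*Infeasible*, *Unbounded* or *Optimal*) for every instance reaching it. In the last two cases the leaf must also give, as rational functions of the data, a feasible ray on which $f$ is unbounded below or a minimizer, respectively.

In an *algebraic computation tree*, each node performs one field operation or one sign test, and all nodes count towards the depth. Constants from $\mathbb F$ are allowed, and there is no degree restriction. A BSS machine that halts within $T$ such steps on all instances of a given size unrolls into a computation tree of depth at most $T$.

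### 2.3 Sign Conditions and Sampling

We use two standard results.

**Fact 2.1** (Sign Conditions [3]). Take $s\ge1$ polynomials of degree at most $d$ in $k$ variables over a real closed field, where $d\ge1$. The sets on which they have a fixed sign vector have, in total, at most $(10sd)^k$ semialgebraically connected components. In particular, there are at most $(10sd)^k$ sign vectors.

**Fact 2.2** (Vapnik–Chervonenkis Inequality [7, Ch. 3]). Suppose a family of events in a finite probability space induces at most $\Gamma$ membership patterns on any $M$ points. For $M$ independent samples, the expected maximum over the family of the absolute difference between frequency and probability is at most $2\sqrt{2\ln(2\Gamma)/M}$.

## 3. A Lower Bound for Deciding Boundedness

We pack $\Theta(mn)$ independent questions into one program. Each asks whether a number is close to one of $(2m/n)^{\Theta(n)}$ integers. For $m\ge n\ge40$, put
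$$h=\lfloor n/20\rfloor,\qquad q=\lfloor 2m/n\rfloor,\qquad s=\lfloor m/10\rfloor,\qquad K=q^h .$$

**Lemma 3.1** (Hard Instances). There is a family of feasible instances of $\mathrm{QP}(m,n)$, indexed by $s\times h$ matrices $z$ with entries in $[0,K-1]\subseteq\mathbb F$, with two properties.

1. Each datum is a fixed integer or is $\pm z_{ij}$.
2. The instance is unbounded if and only if some $z_{ij}$ is at distance less than $1/4$ from an integer.

*Proof.* Put $q_0=s$, $q_1=\dots=q_h=q$ and $q_{h+1}=\dots=q_{2h}=2$. Take variables $t$ and $y_j,w_j$ for $0\le j\le 2h$, subject to
$$0\le y_j\le q_j-1,\qquad w_j\ge(2l+1)y_j-l(l+1)\quad(0\le l\le q_j-2),\tag{3.1}$$
$$t\ge0,\qquad y_{h+1}+\dots+y_{2h}=1,\tag{3.2}$$
$$\Big|\sum_{j=1}^h z_{ij}y_{h+j}-\sum_{j=1}^h q^{j-1}y_j\Big|\le t+K(w_0-2iy_0+i^2)\quad(0\le i<s).\tag{3.3}$$
Write $\pi_j=w_j-y_j^2$, $\pi=\sum_j\pi_j$ and $g=t+2K\pi-\frac14$. We show that $g$ takes a negative value on this polyhedron exactly when the condition on $z$ in part 2 holds.

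**Sufficiency.** Let $|z_{ij}-a|<1/4$ with $a\in\{0,\dots,K-1\}$. Take $y_0=i$, let $y_1,\dots,y_h$ be the base-$q$ digits of $a$, and let $(y_{h+1},\dots,y_{2h})$ be the $j$-th unit vector. Put $w_l=y_l^2$ for all $l$, and $t=|z_{ij}-a|$. Then (3.1), (3.2) and row $i$ of (3.3) hold. In every other row the left side is at most $K-1$ and the right side is at least $K$. So the point is feasible, and $g<0$.

**Necessity.** Take a feasible point with $g<0$, and let $\hat y_j$ be an integer nearest to $y_j$. Choosing $l$ in (3.1) with $l\le y_j\le l+1$ gives
$$\pi_j\ge(y_j-l)(l+1-y_j)\ge\tfrac12|y_j-\hat y_j| .$$
Hence $\sum_j|y_j-\hat y_j|\le2\pi<1/4$. By (3.2), $(\hat y_{h+1},\dots,\hat y_{2h})$ is a unit vector, say the $j$-th.

For $i=\hat y_0$ we have $w_0-2iy_0+i^2=\pi_0+(y_0-i)^2\le2\pi_0$. Rounding $y$ changes the left side of (3.3) by at most $2K(\pi-\pi_0)$. Thus $z_{ij}$ is within $t+2K\pi<1/4$ of an integer.

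**Homogenization.** Add a variable $\lambda\ge0$, multiply all constant terms in (3.1)–(3.3) by $\lambda$, and minimize
$$f=\lambda t+2K\sum_j(\lambda w_j-y_j^2)-\lambda^2/4 .$$
If $\lambda=0$, then $y=0$ and $f=0$. If $\lambda>0$, then $f=\lambda^2g(t/\lambda,y/\lambda,w/\lambda)$. So $f$ is unbounded below on this cone exactly when $g$ takes a negative value.

There are $4h+4\le n$ variables and $3s+h(q+4)+5\le m$ inequalities. Pad with unused variables and repeated rows. ∎

We now count components as in [4, 8]. An algorithm over $\mathbb F$ need not be correct over $\mathcal R$, and its constants may be infinitesimal, so we first shrink its leaves. Yao [23] treated a related difficulty for integer inputs.

**Theorem 3.2** (Lower Bound). There are constants $c_0>0$ and $n_0$ such that the following holds for every ordered field $\mathbb F$ and all $m\ge n\ge n_0$. Suppose boundedness of feasible instances of $\mathrm{QP}(m,n)$ is decided by either

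1. a decision tree with coefficients in $\mathbb F$ and degree $D\le(2m/n)^{c_0n}$, or
2. an algebraic computation tree over $\mathbb F$.

Then the depth $T$ of the tree is at least $c_0\,mn^2\log(2m/n)$. This remains true if the tree is only required to be correct on rational data.

*Proof.* **Step 1: Normalizing the tests.** Restrict the tree to the instances of Lemma 3.1, which have $k=sh$ parameters. In case 2, store each computed value as a numerator and a denominator, and test their product. The tests on each path are then polynomials computed by $O(T+k)$ ring operations.

In both cases, remove the tests that are identically zero. Divide each remaining test $G$ by the largest absolute value of its coefficients. Taking standard parts of the coefficients gives a non-zero real polynomial $\operatorname{st}G$.

For each $a\in\{0,\dots,K-2\}^{s\times h}$, choose a rational matrix $z^a$ with entries in $(a_{ij}+\frac14,a_{ij}+\frac34)$ at which no $\operatorname{st}G$ vanishes. These $(K-1)^k$ instances are bounded. There is a rational $\eta>0$ with $|G(z^a)|\ge\eta$ for all $G$ and $a$. No test vanishes at a point $z^a$, so these points reach at most $2^T$ leaves.

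**Step 2: Shrinking a leaf.** Take one of these leaves, with tests $G_l$ and outcomes $\sigma_l=\pm1$ on its path. Put
$$Y=\{z\in\mathcal R^k:\ 0\le z_{ij}\le K-1\text{ for all }i,j,\quad \sigma_lG_l(z)\ge\eta\text{ for all }l\}.$$

No point of $Y$ has an integer coordinate. Suppose one did. The $G_l$ have coefficients in $[-1,1]$, so they have an integer Lipschitz constant on the box. Approximating the other coordinates by rationals would give a rational point of the box with an integer coordinate and with all $\sigma_lG_l>0$. This unbounded instance would reach the same leaf as a bounded one, which is impossible.

A coordinate projection of a semialgebraically connected set is an interval. Hence distinct points $z^a\in Y$ lie in distinct components of $Y$.

**Step 3: Counting.** In case 1, Fact 2.1 gives
$$(K-1)^k\le2^T\big(10(T+2k)D\big)^k .$$
Either $T\ge kh\log q$, or $10(T+2k)\le m^4$ and therefore
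$$T\ge k\,(h\log q-1-4\log m-\log D).$$
We have $\log q\ge\frac12\log(2m/n)$ and $\log m\le\log n+\log(2m/n)$. For $n_0$ large and $c_0$ small, both alternatives give $T\ge\frac12kh\log q$.

In case 2, introduce one variable for each operation and one squared slack variable for each inequality. Summing the squares of the resulting quadratic equations exhibits $Y$ as a projection of the zero set of one quartic in $O(T+k)$ variables. Fact 2.1 gives $(K-1)^k\le2^{O(T+k)}$. So again $T=\Omega(kh\log q)$ for $n_0$ large.

Finally, $kh\log q=sh^2\log q=\Omega(mn^2\log(2m/n))$. ∎

## 4. Balanced Scalings of Polynomial Families

The matching construction uses two scalings, one of products of polynomials and one of subspaces. Lemmas 4.1 and 4.3 are relatives of the scaling theorems of Barthe [2] and Forster [10] and of operator scaling [12]. We prove them because we need rational coefficients and cannot assume general position.

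**Lemma 4.1** (Flat Weights). Let $\varphi_1,\dots,\varphi_M$ be real polynomials spanning a space of dimension at most $R$. There are non-negative rationals $\omega_a$, not all zero, such that for all $a$ and all real $z$,
$$\omega_a|\varphi_a(z)|\le\frac{2R}{M}\sum_b\omega_b|\varphi_b(z)| .$$

*Proof.* Write $\varphi_a(z)=v_a^Te(z)$ with $v_a,e(z)\in\mathbb R^R$. Let $K_a$ be the set of probability vectors $w\in\mathbb R^M$ such that
$$w_a\varphi_a(z)^2\le\frac RM\sum_bw_b\varphi_b(z)^2\quad\text{for all }z.$$
This set is closed and contains every probability vector with $w_a=0$.

The sets $K_a$ cover the simplex. Given $w$, put $G=\sum_bw_bv_bv_b^T$ and $\tau_a=w_av_a^TG^+v_a$, where $G^+$ is the pseudoinverse. Then $\sum_a\tau_a=\operatorname{rank}G\le R$, so some $\tau_a\le R/M$. Cauchy–Schwarz gives $w_a(v_a^Te)^2\le\tau_a\,e^TGe$ for all $e$, so $w\in K_a$.

The sets have a common point, by the dual form of the Knaster–Kuratowski–Mazurkiewicz lemma, whose proof we recall. If they had none, we could normalize the vector $(\operatorname{dist}(w,K_{a+1}))_a$, with indices modulo $M$, to get a continuous self-map of the simplex. At a Brouwer fixed point, $w\in K_{a+1}$ implies $w_a=0$, and hence $w\in K_a$. The fixed point lies in one of the sets, so it lies in all of them, a contradiction.

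Take a common point $w$, and put $t_a=\sqrt{w_a}\,|\varphi_a(z)|$. Then $\max_at_a^2\le\frac RM(\max_at_a)\sum_bt_b$, so $\max_at_a\le\frac RM\sum_bt_b$. Choose rationals $\omega_a\in[\sqrt{w_a},2\sqrt{w_a}]$. ∎

Call a pair of real numbers $(\alpha,\beta)$ *balanced* if $\alpha>0$ and $\alpha/2\le|\beta|\le2\alpha$. The next lemma says that, in a long list of polynomials, the magnitude of almost every member can be estimated from the magnitudes of the others. The formulas do not depend on the point.

**Lemma 4.2** (Balanced Positions). Let $g_1,\dots,g_L$ be real polynomials of degree at most $d$ in $k$ variables, and put $R=(Ld+1)^k$. There are non-negative rationals $\omega_S$, for $S\subseteq[L]$, such that the functions
$$\alpha_j=\sum_{S\not\ni j}\omega_S\prod_{l\in S}|g_l|,\qquad \beta_j=g_j\sum_{S\ni j}\omega_S\prod_{l\in S\setminus\{j\}}|g_l|\tag{4.1}$$
have the following property. At every real point where no $g_l$ vanishes, $(\alpha_j,\beta_j)$ is balanced for all but at most $13\log(2R)$ positions $j$.

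*Proof.* Apply Lemma 4.1 to the $2^L$ products $\prod_{l\in S}g_l$. Fix a point $z$ where no $g_l$ vanishes, and draw $S$ with probability proportional to $\omega_S\prod_{l\in S}|g_l(z)|$. Every probability is at most $2R/2^L$, so $S$ has entropy at least $L-\log(2R)$.

The event $j\in S$ has probability $|\beta_j|/(\alpha_j+|\beta_j|)$. At an unbalanced position this lies outside $[\frac13,\frac23]$, so the indicator of the event has entropy less than $1-\frac1{13}$. The entropy of $S$ is at most the sum of the entropies of the $L$ indicators. The bound follows. ∎

For a $2r\times2r$ matrix $\Pi$, we denote its four $r\times r$ blocks by $\Pi^{ab}$, where $a,b\in\{1,2\}$.

**Lemma 4.3** (Rational Scaling). Let $V\ne0$ be a finite-dimensional vector space over $\mathbb Q$, and let $0<\varepsilon\le\frac12$. Let $W_\nu\subseteq V\oplus V$ be finitely many subspaces with $\operatorname{avg}_\nu\dim W_\nu\ge(1-\varepsilon)\dim V$.

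Then there is a non-zero subspace $U\subseteq V$ with a basis $v_1,\dots,v_r$ such that
$$\operatorname{avg}_\nu(\Pi_\nu^{11}+\Pi_\nu^{22})\succeq(1-2\varepsilon)I .$$
Here $\Pi_\nu$ is the orthogonal projection of $\mathbb R^{2r}$ onto the real span of $W_\nu\cap(U\oplus U)$, written in this basis.

*Proof.* **Step 1: Choice of $U$.** We use the Harder–Narasimhan argument. For a complex subspace $U\subseteq V\otimes\mathbb C$, put
$$w(U)=\operatorname{avg}_\nu\dim\big((W_\nu\otimes\mathbb C)\cap(U\oplus U)\big).$$
Let $\mu\ge1-\varepsilon$ be the maximum of $w(U)/\dim U$ over $U\neq0$. We have $w(U+U')+w(U\cap U')\ge w(U)+w(U')$, so a sum of maximizers is a maximizer. The largest maximizer is therefore unique. It is invariant under all automorphisms of $\mathbb C$, so it is defined over $\mathbb Q$.

Replace $V$ by this subspace and each $W_\nu$ by the corresponding intersection. Choose a rational basis and extend scalars to $\mathbb R$. Now $W_\nu\subseteq\mathbb R^{2r}$ and $\operatorname{avg}_\nu\dim W_\nu=\mu r$. Also $w(U')\le\mu\dim U'$ for every subspace $U'\subseteq\mathbb R^r$.

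**Step 2: A fixed point.** Let the columns of $E_\nu$ be a basis of $W_\nu$. For a positive definite $r\times r$ matrix $B$, define
$$S_\nu(B)=E_\nu\big(E_\nu^T(B\oplus B)^{-1}E_\nu\big)^{-1}E_\nu^T,\qquad \Psi(B)=\operatorname{avg}_\nu\big(S_\nu^{11}(B)+S_\nu^{22}(B)\big),$$
with $S_\nu=0$ if $W_\nu=0$. If $B=CC^T$ with $C$ square, then
$$S_\nu(B)=(C\oplus C)\,\Pi_\nu\,(C\oplus C)^T,\tag{4.2}$$
where $\Pi_\nu$ is the orthogonal projection onto $(C\oplus C)^{-1}W_\nu$. Hence $0\preceq S_\nu(B)\preceq B\oplus B$ and $\operatorname{tr}(B^{-1}\Psi(B))=\mu r$.

For $\delta>0$, send $B$ to $\Psi(B)+\delta I$ divided by its trace. This is a continuous self-map of the non-empty compact convex set $\{B:\operatorname{tr}B=1,\ B\succeq\frac{\delta}{2+r\delta}I\}$. A fixed point $B_\delta$ satisfies
$$\Psi(B_\delta)+\delta I=\lambda_\delta B_\delta,\qquad \lambda_\delta=\mu+\frac\delta r\operatorname{tr}B_\delta^{-1}\le2+r\delta.\tag{4.3}$$
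The formula for $\lambda_\delta$ follows by multiplying by $B_\delta^{-1}$ and taking traces.

**Step 3: Passing to the limit.** Choose a sequence $\delta\to0$ along which $B_\delta\to B_0$, $\lambda_\delta\to\lambda_0$ and $S_\nu(B_\delta)\to S_\nu$. Let $U_0\neq0$ be the range of $B_0$.

We have $0\preceq S_\nu\preceq B_0\oplus B_0$, and the range of $S_\nu$ lies in $W_\nu\cap(U_0\oplus U_0)$. Also $\operatorname{avg}_\nu(S_\nu^{11}+S_\nu^{22})=\lambda_0B_0$. Therefore
$$\lambda_0\dim U_0=\operatorname{avg}_\nu\operatorname{tr}\big((B_0\oplus B_0)^+S_\nu\big)\le\operatorname{avg}_\nu\operatorname{rank}S_\nu\le w(U_0)\le\mu\dim U_0 .$$
By (4.3), $\delta\operatorname{tr}B_\delta^{-1}\to0$. For small $\delta$ in the sequence we thus have $\delta I\prec\varepsilon B_\delta$, and so $\Psi(B_\delta)\succ(1-2\varepsilon)B_\delta$.

This strict inequality persists for $B=CC^T$ when $C$ is a rational matrix close to $B_\delta^{1/2}$. By (4.2), the columns of $C$ are the required basis. ∎

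## 5. Sign Determination in Optimal Depth

### 5.1 Statement and Strategy

Throughout this section, $p_1,\dots,p_N\in\mathbb Q[z_1,\dots,z_k]$ have degree at most $d$, where $k,d\ge1$. We put $\kappa=2kd$.

**Theorem 5.1** (Sign Determination). There is a rational decision tree of depth $O(k\log(N\kappa))$ and degree $\operatorname{poly}(\kappa)$ that determines the signs of $p_1(z),\dots,p_N(z)$ for every ordered field $\mathbb F$ and every $z\in\mathbb F^k$.

For $N\ge\kappa^2$ this depth is optimal in the worst case, up to a constant factor. Indeed, $N$ generic affine functions already have at least $(N/k)^k\ge N^{k/2}$ sign vectors.

The tree works in rounds. Each round spends $O(k\log\kappa)$ tests and divides the number of unknown signs by $\kappa$. The signs of a small sample let us replace most $p_i$ by ratios of the same sign and of magnitude about one. Most of these ratios are then represented by bounded quadratic forms in a single unit vector. It remains to locate that vector to constant accuracy. Inference from margins after isotropic scaling, including the passage to a dense subspace, is the strategy used for hyperplanes in [14, 15].

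### 5.2 Supporting Lemmas

All points in this subsection are real, and $0<\varepsilon\le\frac12$. The first lemma is Grigoriev's product test [13], which we apply only to short lists.

**Lemma 5.2** (Short Lists). On the set where $s$ given polynomials $p_i$ are all non-zero, their signs are determined by a rational tree of depth $O(k\log(2sd))$ and degree at most $sd$.

*Proof.* Suppose $M\ge2$ sign vectors $\sigma\in\{\pm1\}^s$ remain possible. For a uniformly random $S\subseteq[s]$, the expected square of $\sum_\sigma\prod_{j\in S}\sigma_j$ is $M$. So for some $S$, testing the corresponding product leaves at most $(M+\sqrt M)/2\le0.86M$ vectors. Repeat, and bound the initial number of vectors by Fact 2.1. ∎

For $J\subseteq[N]$ and $\sigma\in\{\pm1\}^J$, put $X_\sigma=\{z:\sigma_jp_j(z)>0\text{ for all }j\in J\}$.

**Lemma 5.3** (Normalization). Let $\emptyset\ne I\subseteq[N]$. There are a set $J\subseteq I$ of size $\operatorname{poly}(\kappa/\varepsilon)$ and an integer $M\geq1$ with the following property. For each $\sigma\in\{\pm1\}^J$ there are rational polynomials $\alpha_\nu,\beta_\nu$ of degree $\operatorname{poly}(\kappa/\varepsilon)$, indexed by $\nu=(t,i)\in[M]\times I$, such that at every $z\in X_\sigma$:

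1. $\alpha_\nu(z)>0$ for all $\nu$;
2. if $\beta_{(t,i)}(z)\ne0$, then it has the same sign as $p_i(z)$;
3. $(\alpha_\nu(z),\beta_\nu(z))$ is balanced for all but at most a fraction $\varepsilon$ of the indices $\nu$.

*Proof.* Choose $L=\operatorname{poly}(\kappa/\varepsilon)$ with $13\log(2R)\le\varepsilon L/2$, where $R=(Ld+1)^k$. For each tuple in $I^L$, fix weights as in Lemma 4.2.

A *template* $\tau$ consists of a position $j\in[L]$, called its hole, and an index from $I$ in each other position. Filling the hole with $i\in I$ gives a tuple, and hence a pair of functions $(\alpha_j,\beta_j)$ as in (4.1). Say that $(\tau,i)$ *fails at $z$* if no polynomial of $\tau$ vanishes at $z$ and this pair is unbalanced at $z$.

**Failure at one point.** Fix $z$. A uniformly random $(\tau,i)$ is a uniformly random tuple with an independent uniformly random hole. Condition on the tuple. If none of its entries vanishes at $z$, Lemma 4.2 applies. If exactly one vanishes, only that position can fail. If several vanish, no position fails. So the probability of failure at $z$ is at most $\varepsilon/2$.

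**Failure at all points.** Consider any $M$ pairs $(\tau_t,i_t)$. Once the signs of their $LM$ polynomials are fixed, the functions $\alpha$ and $|\beta|$ become polynomials of degree at most $Ld$. Failure is then determined by the signs of $\alpha$, $2|\beta|-\alpha$ and $2\alpha-|\beta|$. By Fact 2.1, at most $(30LMd)^{2k}$ failure patterns occur as $z$ varies.

By Fact 2.2, for some $M=\operatorname{poly}(\kappa/\varepsilon)$, independent random pairs satisfy
$$\mathbb E\ \max_z\ \frac1M\,\#\{t:(\tau_t,i_t)\text{ fails at }z\}\le\varepsilon .$$
Fix $\tau_1,\dots,\tau_M$ for which the conditional expectation over the $i_t$ is at most $\varepsilon$. A maximum of expectations is at most the expectation of the maximum. Hence, at every $z$, at most a fraction $\varepsilon$ of all the pairs $(\tau_t,i)$, with $t\in[M]$ and $i\in I$, fail.

**The polynomials.** Let $J$ consist of the indices occurring in the $\tau_t$. On $X_\sigma$, substitute $\sigma_lp_l$ for $|p_l|$ in (4.1). This gives rational polynomials $\alpha_\nu,\beta_\nu$ of degree at most $Ld$ that satisfy 2 and 3.

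If some weight occurring in $\alpha_\nu$ is positive, then $\alpha_\nu>0$ on $X_\sigma$. Otherwise the pair is unbalanced everywhere, and we replace it by $(1,0)$. ∎

**Lemma 5.4** (Margin Representation). Let $\emptyset\neq X\subseteq\mathbb R^k$. Let $(\alpha_\nu,\beta_\nu)$ be finitely many pairs of rational polynomials of degree at most $e$, where $e\ge1$, with $\alpha_\nu>0$ on $X$. Put $D=\lceil ke/\varepsilon\rceil+e$.

There are a polynomial map $\Phi:\mathbb R^k\to\mathbb R^r$ and symmetric matrices $H_\nu$ of operator norm at most 1 with the following properties. The map $\Phi$ has rational coefficients and degree at most $D$, and it is not identically zero on $X$. At each $z\in X$ with $\Phi(z)\ne0$, the unit vector $u=\Phi(z)/\|\Phi(z)\|$ satisfies
$$u^TH_\nu u=\theta_\nu(z)\,\frac{2\alpha_\nu(z)\beta_\nu(z)}{\alpha_\nu(z)^2+\beta_\nu(z)^2},\tag{5.1}$$
where $0\le\theta_\nu(z)\le1$ and $\operatorname{avg}_\nu\theta_\nu(z)\ge1-2\varepsilon$.

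*Proof.* Let $V_t$ be the $\mathbb Q$-space of functions on $X$ given by rational polynomials of degree at most $t$, and put $h(t)=\dim V_t$. We need a weak form of Macaulay's growth bound:
$$t\,h(t)\le(t+k)\,h(t-1).\tag{5.2}$$

To prove it, fix a graded monomial order. Call a monomial standard if its restriction to $X$ is not a rational combination of smaller monomials. Divisors of standard monomials are standard, and the standard monomials of degree at most $t$ form a basis of $V_t$. Homogenize these to degree $t$, obtaining a set $\mathcal M_t\subseteq\mathbb N^{k+1}$ of exponent vectors. Lowering a positive coordinate by one maps $\mathcal M_t$ into $\mathcal M_{t-1}$. Thus
$$t\,h(t)=\sum_{a\in\mathcal M_t}\sum_la_l\le\sum_{b\in\mathcal M_{t-1}}\sum_l(b_l+1)=(t+k)\,h(t-1).$$

Applying (5.2) $e$ times gives $h(D-e)\ge(1-\varepsilon/e)^eh(D)\ge(1-\varepsilon)h(D)$. Put $V=V_D$ and
$$W_\nu=\{(\alpha_\nu\varphi,\beta_\nu\varphi):\varphi\in V_{D-e}\}.$$
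Since $\alpha_\nu$ has no zero on $X$, we have $\dim W_\nu=h(D-e)$. Apply Lemma 4.3, and let the coordinates of $\Phi$ be polynomials representing $v_1,\dots,v_r$.

For any unit vector $u$, the $2\times2$ matrix $G=(u^T\Pi_\nu^{ab}u)_{a,b}$ satisfies $0\preceq G\preceq I$. Hence $|G_{12}|\le\frac12$, and $H_\nu=\Pi_\nu^{12}+\Pi_\nu^{21}$ has norm at most 1.

Now let $u=\Phi(z)/\|\Phi(z)\|$ with $z\in X$. If $(\xi,\eta)$ is in the range of $\Pi_\nu$, then $(u^T\xi,u^T\eta)$ is a multiple of $(\alpha_\nu(z),\beta_\nu(z))$, by the definition of $W_\nu$. So the range of $G$ lies in that line. Therefore $G$ is $\theta_\nu(z)$ times the orthogonal projection onto the line, with $\theta_\nu(z)\in[0,1]$.

The off-diagonal entries of $G$ give (5.1). Its trace is $\theta_\nu(z)=u^T(\Pi_\nu^{11}+\Pi_\nu^{22})u$, whose average is at least $1-2\varepsilon$ by Lemma 4.3. ∎

The dimension $r$ may be exponentially large. The cost of the next step does not depend on it.

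**Lemma 5.5** (Locating a Direction). Let $\Phi:\mathbb R^k\to\mathbb R^r$ be a non-zero polynomial map with rational coefficients and degree at most $D$, where $D\ge1$. There is a rational tree of depth $O(k\log(2kD))$ and degree $O(kD\log(2kD))$ with the following property. If $z,z'$ reach the same leaf and $\Phi(z),\Phi(z')\ne0$, then $\sin\angle(\Phi(z),\Phi(z'))<\frac15$.

*Proof.* The sine of the angle is a metric on lines through the origin. Suppose $\Phi(z_1),\dots,\Phi(z_M)$ are non-zero and have pairwise distances at least $\frac1{20}$ in this metric. A random hyperplane through the origin strictly separates a given pair of these vectors with probability at least $\frac1{20\pi}$. So some $t=O(\log 2M)$ hyperplanes separate all pairs.

Composing their linear forms with $\Phi$ gives $t$ polynomials with at least $M$ sign vectors. By Fact 2.1, $M\le(10tD)^k$. Hence $\log 2M=O(k\log(2kD))$.

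Take a maximal separated set, and approximate its directions by rational unit vectors $v_a$. We may arrange that every non-zero $\Phi(z)$ is within distance $\frac1{15}$ of some $v_a$. Repeating vectors, we may also assume that their number $M$ is a power of 2. Choose a positive integer $s=O(\log 2M)$ with $M^{-1/s}\ge1-\frac1{225}$.

Split the list of vectors into halves, compare the two sums of $(v_a^T\Phi(z))^{2s}$, and keep a half whose sum is largest. Each comparison has degree at most $2sD$. After $\log M$ comparisons one vector remains, and it carries at least $1/M$ of the original sum. Its angle $\phi$ with $\Phi(z)$ therefore satisfies
$$\cos^2\phi\ge M^{-1/s}\big(1-\tfrac1{225}\big)\ge1-\tfrac2{225}.$$
So $\sin\phi<\frac1{10}$, and the triangle inequality completes the proof. ∎

**Lemma 5.6** (Cutting). For every $I\subseteq[N]$ there are a set $J\subseteq I$ of size $\operatorname{poly}(\kappa/\varepsilon)$ and a rational tree of depth $O(k\log(\kappa/\varepsilon))$ and degree $\operatorname{poly}(\kappa/\varepsilon)$ with the following property. For each leaf, consider the points that reach it and at which no $p_j$, $j\in J$, vanishes. All but at most $5\varepsilon|I|$ of the polynomials $p_i$, $i\in I$, have constant sign on this set.

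*Proof.* Assume $I\ne\emptyset$, and take $J$ from Lemma 5.3. The tree first finds the vector $\sigma$ with $z\in X_\sigma$, by Lemma 5.2.

Put $X_0=X_\sigma$. While $X_l\ne\emptyset$, apply Lemma 5.4 to $X_l$ and the pairs from Lemma 5.3. Call the resulting map $\Phi_l$, and put $X_{l+1}=\{z\in X_l:\Phi_l(z)=0\}$. The degree bound $D=\operatorname{poly}(\kappa/\varepsilon)$ is the same at every stage. The dimension of $V_D$ drops at each stage, so there are at most $(D+1)^k$ stages.

A point of $X_0$ lies in $X_l$ exactly when $\sum_{l'<l}\|\Phi_{l'}(z)\|^2=0$. Binary search therefore finds the $l$ with $z\in X_l\setminus X_{l+1}$ in $O(k\log 2D)$ tests. The tree then applies Lemma 5.5 to $\Phi_l$. Its depth and degree are as stated.

Fix one point $z$ of the set belonging to a leaf. By Markov's inequality, $\theta_\nu(z)<\frac12$ for at most a fraction $4\varepsilon$ of the indices $\nu$. At most a further fraction $\varepsilon$ are unbalanced at $z$. For every remaining $\nu=(t,i)$, equation (5.1) gives
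$$|u^TH_\nu u|\ge\tfrac12\cdot\tfrac45=\tfrac25 .$$

Let $z'$ be another point of the set, with unit vector $u'$. The trace norm of $uu^T-u'u'^T$ is $2\sin\angle(u,u')<\frac25$. So $u^TH_\nu u$ and $u'^TH_\nu u'$ have the same non-zero sign. By (5.1) and Lemma 5.3, so do $p_i(z)$ and $p_i(z')$.

Thus $p_i$ can change sign on the set only if all $M$ indices $(t,i)$ were excluded. This happens for at most $5\varepsilon|I|$ values of $i$. ∎

### 5.3 Proof of Theorem 5.1

It remains to handle points at which the sample $J$ has a zero. We charge the extra tests to the number of possible zero patterns.

**Algorithm 1** (Sign Determination). Start with $I=[N]$, and repeat the following round while $I\ne\emptyset$.

- **Step 0: Preparation.** Let $\mathcal Z$ be the set of patterns $\{i\in[N]:p_i(z')=0\}$ of real points $z'$ consistent with all answers so far. Let $I_0$ consist of the $i\in I$ that belong to at least half of these patterns. Apply Lemma 5.6 to $I\setminus I_0$ with $\varepsilon=1/(5\kappa)$, obtaining a set $J$ and a tree.
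- **Step 1: Zeros.** Try to confirm that $p_i(z)=0$ for all $i\in I_0$. If this fails, abandon the round.
- **Step 2: Non-zeros.** Try to confirm that $p_j(z)\ne0$ for all $j\in J$. If this fails, abandon the round.
- **Step 3: Cutting.** Run the tree from Step 0. Remove from $I$ the set $I_0$ and all indices whose signs are now known.

*Proof.* Each attempt in Steps 1 and 2 uses at most one test, chosen as follows. Let $E_1,\dots,E_s$ be the statements to be confirmed. Each holds for at least half of the patterns in the set $\mathcal Z$ of Step 0. Let $\pi_t$ be the fraction of these patterns satisfying $E_1\wedge\dots\wedge E_t$, with $\pi_0=1$. Take the first $t$ with $\pi_t\le\frac34$, or $t=s$ if there is none. Consecutive values differ by at most $\frac12$, so $\pi_t>\frac14$.

Test $E_1\wedge\dots\wedge E_t$. In Step 1 this is a test of a sum of squares of degree at most $2d$. In Step 2 it is a test of a product of degree at most $d|J|$. The attempt succeeds if the answer is yes and $t=s$. In every other case, at most $\frac34|\mathcal Z|$ patterns remain possible.

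Initially $|\mathcal Z|\le(10Nd)^k$. So there are $O(k\log(2Nd))$ abandoned rounds, each with at most two tests.

A completed round uses $O(k\log\kappa)$ tests and divides $|I|$ by at least $\kappa$. There are at most $1+\log N/\log\kappa$ completed rounds. The total depth is therefore $O(k\log(N\kappa))$, and every test is rational of degree $\operatorname{poly}(\kappa)$.

Turn the nodes that no real point reaches into leaves with arbitrary labels. For each leaf, the statement that every point reaching it has the reported sign vector is a universal sentence true in $\mathbb R$. By transfer, it holds in every ordered field. ∎

## 6. An Optimal Tree for Quadratic Programming

We now reduce QP to sign determination. The description of minimizers by non-singular stationarity systems is classical; compare Vavasis [22].

**Theorem 6.1** (Upper Bound). There is a constant $C_0$ such that, for all $m\ge n\ge1$, a single rational decision tree of degree at most $(2m)^{C_0}$ and depth at most $C_0\,mn^2\log(2m/n)$ solves $\mathrm{QP}(m,n)$ over every ordered field.

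*Proof.* We first work over $\mathbb R$.

**Step 1: Candidates.** For a parameter $\rho$, write $P_\rho=P\cap[-\rho,\rho]^n$ as $\bar Ax\le\bar b(\rho)$, with $m+2n\le3m$ rows. For each set $J$ of at most $n$ rows, consider the square linear system
$$2Qx+c+\bar A_J^Ty=0,\qquad \bar A_Jx=\bar b_J(\rho).$$
Let $\Delta_J$ be its determinant. If $\Delta_J\ne0$, the $x$-part $x_J(\rho)$ of its solution is affine in $\rho$.

If $P_\rho\neq\emptyset$, then some $x_J(\rho)$ minimizes $f$ on $P_\rho$. To see this, take a face of least dimension that contains a minimizer. The minimizer lies in its relative interior. Choose linearly independent rows $J$ that define the affine hull of the face. The gradient at the minimizer is orthogonal to $\ker\bar A_J$, and $Q$ is positive semidefinite on this kernel.

If $v^TQv=0$ for a non-zero $v$ in the kernel, then $f$ is constant along the line through the minimizer in direction $v$. This line meets a smaller face, a contradiction. So $Q$ is positive definite on the kernel. Hence $\Delta_J\ne0$, and the minimizer is $x_J(\rho)$.

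**Step 2: The polynomials.** List all $\Delta_J$, together with the coefficients with respect to $\rho$ of
$$\Delta_J^2\big(\bar b(\rho)-\bar Ax_J(\rho)\big),\qquad \Delta_J^2f(x_J(\rho)),\qquad \Delta_J^2\Delta_{J'}^2\big(f(x_J(\rho))-f(x_{J'}(\rho))\big).$$
Here $J,J'$ range over the sets whose determinant is not identically zero. By Cramer's rule, the list consists of rational polynomials of degree $d=O(n)$ in the $k=O(mn)$ data.

There are at most $(9m/n)^n$ sets $J$, so the length $N$ of the list satisfies $\log(N\kappa)=O(n\log(2m/n))$. Theorem 5.1 determines all the signs within the stated depth and degree.

**Step 3: Reading off the answer.** The signs tell us which candidates are defined and feasible for all large $\rho$. Every other defined candidate is infeasible for all large $\rho$. If no candidate is eventually feasible, then $P=\emptyset$.

Otherwise the signs identify an eventually feasible candidate $x_J$ whose value $v(\rho)=f(x_J(\rho))$ is least for all large $\rho$. By Step 1, $v(\rho)=\min_{P_\rho}f$ for all large $\rho$.

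Write the slacks of $x_J(\rho)$ as $s_i+t_i\rho$. The signs tell us which $t_i$ vanish, so
$$\rho_0=1+\sum_{t_i\ne0}(s_i/t_i)^2$$
is one fixed rational function of the data on the leaf. We have $x_J(\rho)\in P$ for all $\rho\ge\rho_0$.

The signs also tell us whether $v$ is constant. If it is, then $x_J(\rho_0)$ minimizes $f$ on $P$. If it is not, then $v$ has a negative leading coefficient, because it is eventually non-increasing. In that case $f$ is unbounded below on the ray $\{x_J(\rho):\rho\ge\rho_0\}$.

**Step 4: Other fields.** For each leaf, the assertions of emptiness, feasibility and optimality, and the signs of the denominators and of the coefficients of $v$, are universal sentences. They transfer to $\mathbb F$. A non-constant polynomial with a negative leading coefficient is unbounded below on $[\rho_0,\infty)$ in every ordered field. So the answers are correct over $\mathbb F$. ∎

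**Corollary 6.2** (Tight Bound). Let $\mathbb F$ be an ordered field, let $m\ge n\ge n_0$, and let
$$(2m)^{C_0}\le D\le(2m/n)^{c_0n}.$$
Among decision trees over $\mathbb F$ of degree at most $D$, the least depth needed to solve $\mathrm{QP}(m,n)$ is $\Theta(mn^2\log(2m/n))$. The same holds for deciding boundedness alone.

*Proof.* Combine Theorems 3.2 and 6.1. ∎

Since $\log(2m)\le(1+\log n)\log(2m/n)$, this range contains $(2m)^C$ for any fixed $C\ge C_0$ once $n$ is large enough.

## 7. Results and Discussion

When $m\ge n$ is proportional to $n$, Corollary 6.2 says that $\Theta(n^3)$ sign tests are necessary and sufficient. The order is the same over $\mathbb Q$, over $\mathbb R$ and over non-Archimedean fields. Within the stated range of degrees, constants from the field save at most a constant factor, and finding a minimizer costs no more, in order, than deciding boundedness.

The upper bound measures branching only. Its tests may have exponentially many monomials, and we do not bound the cost of constructing or evaluating them. It is therefore consistent with the NP-hardness of QP, and we do not claim that the BSS bound of Theorem 3.2 is tight. It does show that an argument using only the number and the polynomial degree of the tests cannot improve that bound. We have not determined the least admissible exponent $C_0$.

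The paper [20] draws a boundary between quadratic and cubic objectives in terms of attainment. The same boundary appears for test degree. The argument is of the kind used by Cucker, Shub and Smale [6].

**Proposition 7.1** (Cubic Objectives). Let $n\ge2$. Over any ordered field, a rational decision tree that decides whether a cubic form is bounded below on the non-negative orthant of $\mathbb F^n$ has degree at least $2^{n-1}$.

*Proof.* Let $a_1,\dots,a_{n-1}$ be distinct primes. The number $\theta=\sum_ja_j^{3/2}$ has degree $2^{n-1}$ over $\mathbb Q$. For rational $\gamma$, consider
$$f_\gamma(x)=\sum_{j<n}(x_j^3-3a_jx_jx_n^2)+2\gamma x_n^3 .$$
The real minimum of $x^3-3ax$ on $x\ge0$ is $-2a^{3/2}$. If $\gamma>\theta$, then $f_\gamma\ge0$ on the orthant over $\mathbb R$, and by transfer over $\mathbb F$. If $\gamma<\theta$, then $f_\gamma$ is negative at a rational point of the orthant, so it is unbounded below.

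Restrict the tests to this family. If no non-zero restricted test vanished at $\theta$, all rational $\gamma$ near $\theta$ would reach the same leaf. So some non-zero restricted test is divisible by the minimal polynomial of $\theta$. ∎

## 8. Conclusions

For $m\ge n$ and $n$ large, every exact BSS algorithm for quadratic programming over an ordered field takes $\Omega(mn^2\log(2m/n))$ steps in the worst case. For sign tests whose degree is bounded by a sufficiently high fixed power of $m$, this is the exact order of the number of tests required. One rational tree attains it over all ordered fields.
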